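# When Do Averaged Posterior Quantiles Come from a Joint Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior interval estimation combines subset posteriors by averaging their quantiles, separately for each scalar functional. We determine when the results for a finite set of linear functionals are exactly the marginals of one joint distribution. For arbitrary subset posteriors, this is guaranteed if and only if the functionals are linearly independent. For regular, nearly normal subset posteriors with unrelated covariances, the criterion is that the functionals form a series–parallel network. For regular subset posteriors of nearly the same shape, it is that the squares of the functionals are linearly independent. All three criteria hold uniformly in the number of subsets. We also prove that a continuous, symmetric, equivariant combining rule that preserves unanimity, and is always coherent for two parameters and their sum, must be the recentered mixture of the subset posteriors.

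Key words: Coherence; Credible interval; Horn's problem; Joint mixability; Quantile averaging; Series–parallel graph; Wasserstein barycenter.

## 1 Introduction

We ask whether the intervals produced by the algorithm of Li, Srivastava and Dunson [13] are the credible intervals of any distribution. The algorithm samples $K$ subset posteriors in parallel and, for each functional of interest, averages the $K$ quantile functions. No joint posterior is formed. A user who reports several coefficients and contrasts will nevertheless read the intervals as summaries of one posterior. We call the output *coherent* if this reading is possible. It need not be: in Section 4.1, the intervals for six pairwise differences imply a negative variance for an interaction. The accuracy theorems of [13] leave the question open, since marginals arbitrarily close to compatible ones can be incompatible.

Three lines of earlier work are relevant. (i) Averaging quantiles in every direction gives the Radon barycenter [1], which need not be the Radon transform of a probability measure. This is why sliced Wasserstein space is not geodesic [9, 16], although special geodesics exist [7]. These results are examples, and concern all directions at once. (ii) For two parameters and their sum, compatibility of marginals is joint mixability. The main sufficient conditions there require special shapes, such as monotone, symmetric unimodal or elliptical densities [18, 19]. (iii) In opinion pooling, McConway [14] characterized mixtures by consistency under all marginalizations.

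We give necessary and sufficient conditions on a finite set of linear functionals in three regimes. The main step shows that approximate coherence can be corrected to exact coherence, tails included, without symmetry of the posteriors. In particular, in the regular setting of [13], the intervals for all coefficients and all their pairwise differences are exactly coherent with probability tending to one. Adding the sum of two coefficients can make this probability zero. We then identify the only natural replacement for quantile averaging that is always coherent.

## 2 Preliminaries

### 2.1 Averaged Quantiles and Coherence

Let $\Pi_1,\ldots,\Pi_K$ belong to $\mathcal P_2(\mathbb R^d)$, the laws with finite second moment, and let $W_2$ be the Wasserstein-2 distance. In [13], $n=Km$ observations are split into subsets of size $m$, and $\Pi_j$ has density proportional to $\exp\{K\ell_j(\theta)\}\pi(\theta)$. Here $\ell_j$ is the subset log-likelihood and $\pi$ is the prior density.

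For a measure $\Gamma$ on $\mathbb R^d$, its *$a$-marginal* $\Gamma_a$ is its image under $\theta\mapsto a^\top\theta$. The algorithm reports the law $\overline\Pi_a$ with quantile function
$$\overline\Pi_a^{-1}(u)=\frac1K\sum_{j=1}^K\Pi_{j,a}^{-1}(u),\qquad 0<u<1.$$
This construction commutes with multiplication of $a$ by a scalar. We therefore let $\mathcal A\subset\mathbb R^d$ be a finite set of nonzero, pairwise nonproportional vectors. The output is **coherent on $\mathcal A$** if some probability measure $\nu$ satisfies $\nu_a=\overline\Pi_a$ for all $a\in\mathcal A$.

If $\Pi_j=N(\mu_j,\Sigma_j)$ and $\bar\mu$ is the average of the $\mu_j$, then
$$\overline\Pi_a=N\{a^\top\bar\mu,s(a)^2\},\qquad s(a)=\frac1K\sum_{j=1}^K(a^\top\Sigma_ja)^{1/2}.\tag{1}$$

### 2.2 Three Classes of Functionals

We call $\mathcal A$ **series–parallel** if there are affinely independent $\eta_0,\ldots,\eta_d\in\mathbb R^d$ and a graph on $\{0,\ldots,d\}$ with no $K_4$ minor, such that each $a\in\mathcal A$ is a multiple of $\eta_v-\eta_w$ for some edge $vw$. Here $K_4$ is the complete graph on four vertices. We call $\mathcal A$ **quadratically independent** if the matrices $aa^\top$, $a\in\mathcal A$, are linearly independent. Then
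$$\text{linearly independent}\ \Longrightarrow\ \text{series–parallel}\ \Longrightarrow\ \text{quadratically independent}.$$

The coordinates of $\theta$ together with their successive differences are series–parallel. So are the coordinates together with their differences from a control $\theta_1$. The coordinates together with all pairwise differences are quadratically independent, but are not series–parallel when $d\ge3$. The four functionals $\theta_1,\theta_2,\theta_1\pm\theta_2$ belong to none of the classes.

## 3 Main Results

For $\kappa>1$, let $\mathcal C_\kappa$ consist of the laws with density $e^{-V}$, where $V\in C^2(\mathbb R^d)$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Coherence is unaffected by rescaling $\theta$, so in applications the following assumptions are imposed on $n^{1/2}\theta$.

**Assumption 1.** Each $\Pi_j$ belongs to $\mathcal C_\kappa$.

**Assumption 2.** There are normal laws $\Gamma_j\in\mathcal C_\kappa$ with $K^{-1}\sum_jW_2(\Pi_j,\Gamma_j)\le\delta$.

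**Assumption 3.** There are translates $\Gamma_j$ of a single law in $\mathcal C_\kappa$ with $K^{-1}\sum_jW_2(\Pi_j,\Gamma_j)\le\delta$.

Assumption 1 corresponds to the global curvature bound in Assumption 4 of [13]. Assumption 2 describes large subsets with different information matrices, as when data are split by site. Assumption 3 describes large subsets drawn from one population, and does not require normality.

**Theorem 1.**

(i) *Coherence on $\mathcal A$ holds for all $K$ and all subset posteriors if and only if $\mathcal A$ is linearly independent.*

(ii) *The set $\mathcal A$ is series–parallel if and only if, for every $\kappa$, there is $\delta>0$ such that Assumptions 1 and 2 imply coherence on $\mathcal A$ for all $K$.*

(iii) *The set $\mathcal A$ is quadratically independent if and only if, for every $\kappa$, there is $\delta>0$ such that Assumptions 1 and 3 imply coherence on $\mathcal A$ for all $K$.*

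*Whenever the condition on $\mathcal A$ fails, there are counterexamples with $K=2$.*

The conclusions are exact although the hypotheses are approximate. This comes from the following stability property.

**Proposition 1.** *Let $\mathcal A$ be quadratically independent. There is $\delta=\delta(\mathcal A,\kappa)>0$ such that, if $\Pi_1,\ldots,\Pi_K,\Gamma\in\mathcal C_\kappa$ and $W_2(\overline\Pi_a,\Gamma_a)\le\delta$ for all $a\in\mathcal A$, then the output is coherent on $\mathcal A$.*

The ratio of the densities of $\overline\Pi_a$ and $\Gamma_a$ may tend to zero or infinity in the tails, so a small multiplicative change to $\Gamma$ cannot work. The proof builds the tails separately, along curves obtained by averaging conditional modes of the subset posteriors.

**Corollary 1.** *Suppose Assumptions 1–7 of [13] hold with parameter space $\mathbb R^d$. Suppose also that the log-likelihood and log prior are $C^2$, and that the log prior has bounded Hessian. If $\mathcal A$ is quadratically independent, then the probability of coherence on $\mathcal A$ tends to one as $m\to\infty$, whatever the growth of $K$.*

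Section 4.2 gives a conjugate model in which this probability is zero for every other $\mathcal A$. The series–parallel class also has descriptions that involve no approximation.

**Theorem 2.** *The following are equivalent.*

(a) *The set $\mathcal A$ is series–parallel.*

(b) *For all subset posteriors, there is $\Sigma\succeq0$ with $\operatorname{var}(\overline\Pi_a)=a^\top\Sigma a$ for all $a\in\mathcal A$.*

(c) *The output is coherent on $\mathcal A$ whenever the subset posteriors are affine images of one spherically symmetric law on $\mathbb R^d$.*

(d) *For all $K$ and $T$, and any $T$ draws from each subset, there are Hermitian $T\times T$ matrices $H_1,\ldots,H_d$ such that, for each $a\in\mathcal A$, the eigenvalues of $\sum_l a_lH_l$ are the averaged order statistics of $a^\top\theta$.*

Part (c) covers the multivariate $t$ posteriors of regression coefficients in conjugate linear models with equal subset sizes. Part (d) says that on a series–parallel set the output always has a joint representation, provided the parameters need not commute.

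The appearance of $K_4$ is related to Laurent's theorem [12] that all metric edge lengths on a graph are Euclidean exactly when the graph has no $K_4$ minor. Our Lemma 2 uses the same gluing of triangles. Part (d) uses convexity in Horn's problem [10, 11], whose formulation through quantile functions is studied in [8].

Finally, consider any rule $F$ that maps $K$ laws in $\mathcal P_2(\mathbb R)$ to a law on $\mathbb R$, and is applied to each functional separately. Quantile averaging has the following three properties.

**Assumption 4.** The rule $F$ is continuous from $W_2$ to weak convergence. It satisfies $F(P,\ldots,P)=P$. For all real $c,b_1,\ldots,b_K$, transforming the $j$th input by $x\mapsto cx+b_j$ transforms the output by $x\mapsto cx+K^{-1}\sum_jb_j$.

**Theorem 3.** *Suppose Assumption 4 holds. The outputs of $F$ for $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$ are coherent for all subset posteriors on $\mathbb R^2$ if and only if there are fixed probabilities $p_1,\ldots,p_K$ such that*
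$$F(P_1,\ldots,P_K)=\sum_{j=1}^Kp_j\,\mathrm{Law}(\xi_j-\mu_j+\bar\mu),\qquad \xi_j\sim P_j,\quad\mu_j=E\xi_j.\tag{2}$$
*Such a rule is coherent for all linear functionals in every dimension. If it is symmetric in its inputs, then $p_j=1/K$.*

The equally weighted rule (2) was proposed on computational grounds by Wu and Robert [20] and by Xue and Liang [21]. Theorem 3 shows that it is forced. Unlike McConway's characterization, the theorem assumes consistency for only three linear functionals of two parameters.

## 4 Examples

### 4.1 Pairwise differences of four means

Let $Z,Z_0,\ldots,Z_3$ be independent standard normal variables, let $0\le\epsilon\le1$, and put
$$y_v=2^{-1/2}\epsilon Z_v+(1-\epsilon^2)^{1/2}Z\,1\{v\in B\},\qquad v=0,\ldots,3.$$
Take $B=\{2,3\}$ for $\Pi_1$ and $B=\{1,2\}$ for $\Pi_2$, as if the two subsets used different blocks. By (1), the differences indexed by $01,12,23,30$ have standard deviation $(1+\epsilon)/2$. Those indexed by $02,13$ have standard deviation $1$.

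Under any joint law, the variance of $y_0-y_1+y_2-y_3$ is the sum of the first four variances minus the sum of the last two. Here that quantity is $(1+\epsilon)^2-2$, which is negative for $\epsilon<\sqrt2-1$.

### 4.2 A conjugate model

Let the observations be independent pairs $(Y,S)$. The matrix $S$ has a density on the symmetric matrices with $I\preceq S\preceq2I$, and $Y\mid S\sim N(\theta,S^{-1})$. Under a standard normal prior, $\Pi_j$ is normal with covariance $(I+K\sum_{i=1}^mS_{ij})^{-1}$. These covariances have a joint density. By Lemma 3(ii), if $\mathcal A$ is not quadratically independent, the output is almost surely incoherent for every $m\ge1$ and $K\ge2$.

### 4.3 The size of the discrepancy

For a joint law, the sum of the variances along an orthonormal basis does not depend on the basis. Quantile functions are nonnegatively correlated, so
$$K^{-2}\sum_j\operatorname{var}(\Pi_{j,a})\le\operatorname{var}(\overline\Pi_a)\le K^{-1}\sum_j\operatorname{var}(\Pi_{j,a}).$$
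The reported total variance therefore varies between bases by a factor of at most $K$. This factor is attained. Let $d=K$ be a power of two and let $\Pi_j=N(0,e_je_j^\top)$. The total is $1/K$ in the coordinate basis and $1$ in a normalized Hadamard basis.

## 5 Conclusion

Whether averaged quantiles are guaranteed to be coherent can be read from the list of functionals before any sampling is done. Regular subset posteriors of similar shape allow up to $d(d+1)/2$ functionals. Nearly normal ones with unrelated covariances allow exactly the series–parallel lists. Among rules satisfying Assumption 4, only recentered mixtures allow every list.

Our results concern linear functionals, and we have not computed the constant $\delta$. We also do not know whether coherence on series–parallel sets holds for all log-concave subset posteriors. By gluing along edges, it would suffice to decide this for two parameters and their sum.

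## Appendix

Section A proves Proposition 1, Theorems 1 and 2, and Corollary 1. Section B proves Theorem 3.

## A Proofs of the Coherence Criteria

### A.1 Technical Lemmas

A matroid with no minor $U_{2,4}$ or $M(K_4)$ is the cycle matroid of a graph with no $K_4$ minor [2]. A real representation of a cycle matroid is unique up to a linear isomorphism and rescaling of its vectors [3]. See [15] for both facts. Contraction of a functional is restriction to its kernel, so they give the following statement.

**Lemma 1** ([2, 3]). *If $\mathcal A$ is not series–parallel, there is $\mathcal B\subset\mathcal A$ such that the restrictions of $\mathcal A$ to $\mathcal W=\{\theta:b^\top\theta=0\text{ for all }b\in\mathcal B\}$ include either*

(a) *four nonzero, pairwise nonproportional functionals spanning a two-dimensional space; or*

(b) *nonzero multiples of the six differences of four affinely independent functionals.*

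When $\mathcal A$ is series–parallel, we take its graph to be edge-maximal without a $K_4$ minor. Its vertices can then be ordered so that the graph is built from the edge $01$ by joining each $v=2,\ldots,d$ to both ends of an existing edge [6, Section 7.3].

**Lemma 2.** *Let $\mathcal A$ be series–parallel and let $s$ be a seminorm. There is $\Sigma\succeq0$ with $a^\top\Sigma a=s(a)^2$ on $\mathcal A$. If $s$ has the form (1) with $\kappa^{-1}I\preceq\Sigma_j\preceq\kappa I$, then $\Sigma$ can be chosen with eigenvalues between positive constants depending only on $\mathcal A$ and $\kappa$.*

**Proof.** We construct points with $\|x_v-x_w\|=s(\eta_v-\eta_w)$ on every edge. Put $x_0=0$ and $x_1=s(\eta_1-\eta_0)e_1$. Suppose $v$ is joined to the edge $uw$. The three lengths satisfy the triangle inequalities, so we can take $x_v=y+he_v$, with $y$ in the affine hull of $x_u,x_w$ and $h\ge0$. Let $M$ be the linear part of the affine map $\eta_v\mapsto x_v$, and put $\Sigma=M^\top M$.

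In the second statement, the vector of edge lengths lies in the convex hull of the vectors given by single matrices between $\kappa^{-1}I$ and $\kappa I$. This hull is compact. On it, all lengths are positive and all triangle inequalities are strict. Thus every $h$ is positive, and $M$ is invertible and continuous in the lengths. Compactness gives the bounds. ∎

Let $\mathcal V=\{(a^\top\Sigma a)_{a\in\mathcal A}:\Sigma\succeq0\}$. The variances of a coherent output form a vector in $\mathcal V$. Write $s^2=(s(a)^2)_{a\in\mathcal A}$, with $s$ as in (1).

**Lemma 3.** (i) *The set $\mathcal V$ is closed.*

(ii) *If $\mathcal A$ is not quadratically independent and $K\ge2$, then $s^2\notin\mathcal V$ for Lebesgue almost all positive definite $\Sigma_1,\ldots,\Sigma_K$.*

(iii) *If $\mathcal A$ is not series–parallel and $K=2$, then $s^2\notin\mathcal V$ for some positive definite $\Sigma_1,\Sigma_2$.*

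**Proof.** (i) We may restrict $\Sigma$ to the span of $\mathcal A$. There $\sum_aa^\top\Sigma a\ge c\operatorname{tr}\Sigma$ for some $c>0$, so convergent sequences in $\mathcal V$ have bounded preimages.

(ii) Suppose $\sum_ac_aaa^\top=0$ nontrivially. The function $D=\sum_ac_as(a)^2$ vanishes whenever $s^2\in\mathcal V$. It is analytic on the connected set of positive definite tuples and continuous on its closure. Moreover,
$$D(vv^\top,I,\ldots,I)=\frac{2(K-1)}{K^2}\sum_ac_a\|a\|\,|a^\top v|.$$
Choose $a$ with $c_a\ne0$. The right side is not differentiable at a point $v$ orthogonal to $a$ and to no other element of $\mathcal A$. Hence $D$ is not identically zero, and its zero set is null.

(iii) Take $\mathcal W$ from Lemma 1. There are two normal laws on $\mathcal W$ for which $s^2$ is not the variance vector of any law on $\mathcal W$. In case (a), the four squares lie in a three-dimensional space, and we apply (ii). In case (b), we use Section 4.1.

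Regard these as laws on $\mathbb R^d$. Since $s(b)=0$ for $b\in\mathcal B$, any matrix representing $s^2$ would have range in $\mathcal W$. Thus $s^2\notin\mathcal V$. By (i), this persists after adding a small multiple of $I$ to both covariances. ∎

Until the end of Section A.2, the vectors of $\mathcal A$ have unit length and $N=|\mathcal A|\ge2$. Constants $c,C>0$ and $O(1)$ terms depend only on $\mathcal A$ and $\kappa$, unless stated otherwise. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Lemma 4.** *Suppose $\Pi_j\in\mathcal C_\kappa$ has density $e^{-V_j}$. Put $\psi_{j,a}=\Pi_{j,a}^{-1}\circ\Phi$ and $\bar\psi_a=K^{-1}\sum_j\psi_{j,a}$. Let $y_a(z)$ be the average over $j$ of the minimizers of $V_j$ on $\{x:a^\top x=\psi_{j,a}(z)\}$. There is $\rho=\rho(\mathcal A,\kappa)<1$ such that, for all $z$ and all distinct $a,b\in\mathcal A$,*
$$\kappa^{-1/2}\le\bar\psi_a'(z)\le\kappa^{1/2},\qquad|\bar\psi_a''(z)|\le C(1+|z|),$$
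$$a^\top y_a(z)=\bar\psi_a(z),\qquad \bar\psi_b(-\rho|z|-C)\le b^\top y_a(z)\le\bar\psi_b(\rho|z|+C).$$

**Proof.** Every assertion is preserved by averaging, so we take $K=1$ and drop $j$.

Let $e^{-U}$ be the density of the $a$-marginal. Marginals of log-concave functions are log-concave [17]. Applied to $\exp\{-V(x)+(a^\top x)^2/(2\kappa)\}$, this gives $U''\ge\kappa^{-1}$. Also,
$$U''(t)=E(\partial_a^2V\mid a^\top x=t)-\operatorname{var}(\partial_aV\mid a^\top x=t)\le\kappa.$$
Caffarelli's contraction theorem [4] states that the increasing transport from $e^{-U_1}$ to $e^{-U_2}$ is $(\beta/\alpha)^{1/2}$-Lipschitz if $U_1''\le\beta$ and $U_2''\ge\alpha>0$. Applying it to $\psi_a$ and its inverse gives the bounds on $\psi_a'$.

The identity $e^{-U(\psi_a)}\psi_a'=\phi$ now yields
$$U\{\psi_a(z)\}=z^2/2+O(1),\qquad \psi_a''/\psi_a'=U'(\psi_a)\psi_a'-z.$$
Since $(U')^2\le2\kappa(U-\min U)$, the bound on $\psi_a''$ follows.

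On any affine subspace $H$, the function $V$ lies between two quadratics centered at its minimizer on $H$. Integrating gives
$$-\log\int_He^{-V}=\min_HV+O(1).\tag{A.1}$$
In particular,
$$\min V=O(1),\qquad\min_{a^\top x=\psi_a(z)}V(x)=z^2/2+O(1).\tag{A.2}$$

At $y=y_a(z)$ the gradient is parallel to $a$, and strong convexity gives
$$\|\nabla V(y)\|^2\ge2\kappa^{-1}\{V(y)-\min V\}\ge z^2/\kappa-C.$$
Let $g$ be the projection of $\nabla V(y)$ onto $b^\perp$, and let $\rho_0=\max_{a\ne b}|a^\top b|<1$. The point $y-g/\kappa$ has the same $b$-coordinate as $y$, and
$$V(y-g/\kappa)\le V(y)-\frac{\|g\|^2}{2\kappa}\le\frac{\rho^2z^2}{2}+C,\qquad\rho^2=1-\frac{1-\rho_0^2}{\kappa^2}.$$
Write $b^\top y=\psi_b(w)$. Applying (A.2) to $b$ gives $w^2\le\rho^2z^2+C$, which proves the last assertion. ∎

The next lemma uses a standard device from tomography: differentiating in a direction orthogonal to $b$ annihilates the $b$-marginal.

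**Lemma 5.** *Let $\mathcal A$ be quadratically independent and let $R\ge1$. Let $r_a$ be measurable functions supported in $[-R,R]$ with $|r_a|\le\varepsilon$. Suppose $\int r_a$ does not depend on $a$, and $a\mapsto\int tr_a(t)\,dt$ is the restriction of a linear function. Then some function $h$ on $\mathbb R^d$ has $a$-marginal $r_a$ for every $a$, satisfies $|h|\le C\varepsilon$, and vanishes for $\|x\|>C$. Here $C$ depends only on $\mathcal A$ and $R$.*

**Proof.** For each $k\ge2$, the polynomials $(a^\top x)^k$ are linearly independent. To see this, differentiate a relation $k-2$ times in a direction orthogonal to no element of $\mathcal A$.

Together with the two hypotheses on the integrals, this shows that
$$(a^\top x)^k\longmapsto\int t^kr_a(t)\,dt,\qquad a\in\mathcal A,\quad 0\le k\le N,$$
extends to a linear functional of norm $O(\varepsilon)$ on the span of these polynomials. Represent it by integration over the unit ball against a polynomial in that span. This polynomial is $O(\varepsilon)$ on the ball, as are the marginals of its restriction to the ball. After subtracting those marginals, we may assume that all moments of each $r_a$ up to order $N$ vanish.

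Then $r_a$ has an $(N-1)$-fold primitive $G_a$ supported in $[-R,R]$. Fix a smooth, compactly supported probability density $\omega_a$ on $a^\perp$. For $b\ne a$, choose $v_{ab}$ with $a^\top v_{ab}=1$ and $b^\top v_{ab}=0$. Set
$$h_a=\Big(\prod_{b\ne a}\partial_{v_{ab}}\Big)\big[G_a(a^\top x)\,\omega_a\{x-(a^\top x)a\}\big].$$
The $b$-marginal of $\partial_vf$ is $b^\top v$ times the derivative of the $b$-marginal of $f$. So $h_a$ has $a$-marginal $r_a$, and its other marginals on $\mathcal A$ vanish. It is $O(\varepsilon)$ with fixed compact support. Sum over $a$. ∎

### A.2 Proof of Proposition 1

The case of one functional is trivial. Consider a sequence of families $(\Pi_j)$ and laws $\Gamma$, with $K$ arbitrary, along which $\max_aW_2(\overline\Pi_a,\Gamma_a)\to0$. It suffices to prove that the outputs are eventually coherent. All limits below are along this sequence.

Translate all laws together so that the density $e^{-V}$ of $\Gamma$ has its mode at zero. Let $p_a$ and $f_a$ be the densities of $\Gamma_a$ and $\overline\Pi_a$, and put $\psi_a=\Gamma_a^{-1}\circ\Phi$. Lemma 4 applies both to the family and to $\Gamma$ alone.

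*Step 1: Comparison on growing intervals.* By (A.2) and strong convexity, $|\psi_a(0)|\le C$. The difference $\bar\psi_a-\psi_a$ tends to zero in $L^2(\phi)$, and its first two derivatives are locally bounded. By the Arzelà–Ascoli theorem, it and its first derivative tend to zero locally uniformly. Since
$$f_a(\bar\psi_a)=\phi/\bar\psi_a',\qquad p_a(\psi_a)=\phi/\psi_a',\tag{A.3}$$
we have $f_a/p_a\to1$ locally uniformly. Choose $L\to\infty$ so slowly that this convergence is uniform on $I_a=[\psi_a(-L),\psi_a(L)]$. Put
$$\Omega=\{x:a^\top x\in I_a\text{ for all }a\in\mathcal A\}.$$

*Step 2: Adjusting one tail with little effect on the other marginals.* For $s\in I_a$, write $s=\psi_a(z)$ and let $y$ be the point of Lemma 4 for $\Gamma$. For $s\notin I_a$, write $s=\bar\psi_a(z)$ and let $y$ be the point of Lemma 4 for the family. Let $k_{a,s}$ be the uniform law on the unit ball about $y$ within the hyperplane $a^\top x=s$.

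For $b\ne a$, the $b$-marginal of $k_{a,s}$ has density at most $C$ and is supported where $|t-b^\top y|\le1$. By Lemma 4, such a $t$ equals $\psi_b(w)$ in the first case and $\bar\psi_b(w)$ in the second, with $|w|\le\rho|z|+C$.

When $|s|$ exceeds a suitable constant $R_1\ge1$, we have $|z|\ge c|s|$ and $|w|\le|z|$. In the first case it follows that $t\in I_b$, so $k_{a,s}$ is supported in $\Omega$. In both cases, Step 1 and (A.3) give
$$\frac{f_a(s)}{f_b(t)}\le C\frac{\phi(z)}{\phi(w)}\le Ce^{-cs^2}.\tag{A.4}$$

For bounded measurable $g=(g_a)$ vanishing on $[-R_1,R_1]$, define the signed measure
$$\tau_g=\sum_a\int g_a(s)f_a(s)\,k_{a,s}\,ds.$$
Its $b$-marginal has density $f_b\{g_b+(Sg)_b\}$, where the linear operator $S$ collects the terms with $a\ne b$. If $g$ vanishes on $[-r,r]$ with $r\ge R_1$, then (A.4) gives
$$\|Sg\|_\infty\le C\|g\|_\infty\int_{|s|>r}e^{-cs^2}\,ds.\tag{A.5}$$
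Fix $R\ge R_1$ so that the right side is at most $\|g\|_\infty/2$ when $r=R$. Eventually $[-R,R]\subset I_a$ for all $a$.

*Step 3: A solution with small relative error.* Put $g_a^0(s)=1\{s\notin I_a\}$ and
$$\nu_0=\Gamma|_\Omega+\tau_{g^0}.$$
Given $a^\top x=s\in I_a$, the conditional density of $\Gamma$ is at most $C\exp\{-\|x-y\|^2/(2\kappa)\}$, by (A.1). For $b\ne a$, Lemma 4 places $b^\top y$ at distance at least $\kappa^{-1/2}\{(1-\rho)L-C\}$ from the complement of $I_b$. Hence the conditional probability of $\Omega$ tends to one, uniformly in $s\in I_a$.

Also $\|Sg^0\|_\infty\to0$ by (A.5). The $a$-marginal of $\nu_0$ therefore has density $f_a(1-e_a)$, where $\varepsilon=\max_a\|e_a\|_\infty\to0$.

*Step 4: Exact correction.* By the choice of $R$, a Neumann series solves
$$g+1_{\{|s|>R\}}Sg=1_{\{|s|>R\}}e,$$
with $g$ vanishing on $[-R,R]$ and $\|g\|_\infty\le2\varepsilon$. The marginals of $\nu_0+\tau_g$ have densities $f_a-r_a$, where $r_a$ is supported in $[-R,R]$ and $|r_a|\le C\varepsilon$.

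The integrals $\int r_a$ are all equal. The marginal densities of $\nu_0+\tau_{|g|}$ are at most $Cf_a$, so each $a^\top x$ is integrable. The mean of $f_a$ is $a^\top\bar\mu$, where $\bar\mu$ is the average of the subset means. Thus
$$\int sr_a(s)\,ds=a^\top\bar\mu-\int a^\top x\,d(\nu_0+\tau_g)$$
is linear in $a$ on the span of $\mathcal A$. Take $h$ from Lemma 5. The signed measure
$$\nu=\Gamma|_\Omega+\tau_{g^0+g}+h(x)\,dx$$
has exactly the marginal densities $f_a$.

*Step 5: Positivity.* The terms of $\tau_{g^0+g}$ with $s\notin I_a$ have weight $1+g_a(s)$, which is eventually nonnegative.

The terms with $s\in I_a$ and $|s|>R$ are supported in $\Omega$. For each $a$ they have Lebesgue density at most $C\varepsilon p_a(s)$ in absolute value. On the support of $k_{a,s}$, (A.1) and the upper curvature bound give $p_a(s)\le Ce^{-V(x)}$.

Finally, $h$ is supported in a fixed ball. This ball eventually lies in $\Omega$, and $e^{-V}\ge c$ on it. Consequently $\nu\ge(1-C\varepsilon)\Gamma|_\Omega\ge0$ eventually. Its marginals have mass one, so it is a probability measure. ∎

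### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(i).** If $\mathcal A$ is linearly independent, extend it to a system of coordinates and take a product measure.

Otherwise take a minimal dependent subset $a_1,\ldots,a_k$, where $k\ge3$. Rescale it so that $a_3=a_1+a_2+\sum_{i\ge4}a_i$. By minimality, there are points $x_+,x_-$ with
$$a_1^\top x_\pm=1,\qquad a_2^\top x_\pm=\pm1,\qquad a_i^\top x_\pm=0\quad(i\ge4).$$
Let $\Pi_1$ be uniform on $\{x_+,-x_+\}$ and $\Pi_2$ uniform on $\{x_-,-x_-\}$. The outputs for $a_1,a_2,a_3$ are uniform on $\{-1,1\}$, and those for $a_i$, $i\ge4$, are concentrated at zero. Coherence would make a sum of two odd integers odd. A related two-point example for quantile mixtures appears in [5]. ∎

**Proof of Theorem 1(ii) and (iii).** Let $\overline\Gamma_a$ be the quantile average of the $\Gamma_{j,a}$. On the line, $W_2$ is the $L^2$ distance between quantile functions. Under Assumption 2 or 3, Minkowski's inequality therefore gives
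$$W_2(\overline\Pi_a,\overline\Gamma_a)\le\|a\|\delta.$$

Under Assumption 3, the $\overline\Gamma_a$ are the marginals of a translate of the common law. Proposition 1 then proves coherence in (iii).

Under Assumption 2 with $\mathcal A$ series–parallel, (1) and Lemma 2 show that the $\overline\Gamma_a$ are the marginals of a normal law in $\mathcal C_{\kappa'}$, where $\kappa'\ge\kappa$ depends only on $\mathcal A$ and $\kappa$. The set $\mathcal A$ is quadratically independent, because the matrices $e_ve_v^\top$ and $(e_v-e_w)(e_v-e_w)^\top$, $v<w$, form a basis of the symmetric matrices. Proposition 1 then proves coherence in (ii).

For the converses, Lemma 3(iii) gives an incoherent pair satisfying Assumptions 1 and 2 for some $\kappa$ and every $\delta$. Lemma 3(ii) gives incoherent normal pairs with both covariances arbitrarily close to $I$. These satisfy Assumptions 1 and 3 for any prescribed $\kappa>1$ and $\delta>0$. ∎

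**Proof of Corollary 1.** In the coordinate $n^{1/2}\theta$, the negative log density of $\Pi_j$ has Hessian $-m^{-1}\nabla^2\ell_j-n^{-1}\nabla^2\log\pi$. Assumption 4 of [13] bounds the eigenvalues of the first term above and away from zero, for all parameters, all data and all large $m$. So our Assumption 1 holds with a fixed $\kappa$ for large $m$.

Let $\bar\theta$ be the average of the subset maximum likelihood estimators, and let $\mathcal I$ be the Fisher information at the true parameter. Theorem 1(i) of [13] states that, for each fixed $a$,
$$n^{1/2}W_2\{\overline\Pi_a,\,N(a^\top\bar\theta,\,n^{-1}a^\top\mathcal I^{-1}a)\}\to0$$
in probability as $m\to\infty$. Apply Proposition 1 in the rescaled coordinate with $\Gamma=N(n^{1/2}\bar\theta,\mathcal I^{-1})$, enlarging $\kappa$ if necessary. ∎

### A.4 Proof of Theorem 2

By Lemma 3(iii), each of (b) and (c) implies (a).

*(a) implies (c).* Let $\Pi_j$ be the law of $\mu_j+B_jZ$, with $Z$ spherically symmetric. Then $\overline\Pi_a$ is the law of $a^\top\bar\mu+s(a)Z_1$, where $s(a)=K^{-1}\sum_j\|B_j^\top a\|$ is a seminorm. With $\Sigma$ from Lemma 2, the law of $\bar\mu+\Sigma^{1/2}Z$ has the required marginals.

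*(a) implies (d).* Let $q(a)\in\mathbb R^T$ be the vector of averaged order statistics. We use the following consequence of the solution of Horn's problem [10, 11]: the triples of ordered spectra of $A$, $B$ and $A+B$, over all Hermitian $T\times T$ matrices $A$ and $B$, form a convex set.

For each subset, diagonal matrices show that the ordered draws of $a^\top\theta$, $b^\top\theta$ and $(a+b)^\top\theta$ form such a triple. By convexity, so do $q(a)$, $q(b)$ and $q(a+b)$.

We construct Hermitian matrices $M_v$ such that $M_v-M_w$ has spectrum $q(\eta_v-\eta_w)$ on every edge. Start with $M_0=0$ and a suitable diagonal $M_1$. When $v$ is joined to the edge $uw$, choose $A$ and $B$ so that $A$, $B$ and $A+B$ have spectra
$$q(\eta_v-\eta_w),\qquad q(\eta_w-\eta_u),\qquad q(\eta_v-\eta_u).$$
Conjugate both by one unitary matrix to make $B=M_w-M_u$, and put $M_v=M_w+A$. The linear part $H(a)=\sum_la_lH_l$ of the affine map $\eta_v\mapsto M_v$ proves (d).

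*(d) implies (b).* If each $\Pi_j$ is an empirical law of $T$ points, then on $\mathcal A$,
$$\operatorname{var}(\overline\Pi_a)=T^{-1}\operatorname{tr}\{H(a)^2\}-\{T^{-1}\operatorname{tr}H(a)\}^2.$$
The right side is a positive semidefinite quadratic form in $a$. General subset posteriors are $W_2$ limits of such empirical laws, and the variances of the outputs converge. Lemma 3(i) completes the proof. ∎

## B Proof of Theorem 3

The rule (2), applied to the $a$-marginals, gives the $a$-marginal of the corresponding mixture of recentered laws on $\mathbb R^d$. It is therefore always coherent.

For the converse, fix $T\ge2$. For $x\in\mathbb R^{K\times T}$, write $F(x)$ for the output when the inputs are the empirical laws of the rows of $x$. Define
$$\chi(x)=\int e^{iy}\,F(x)(dy).$$
By Assumption 4, $\chi$ is continuous, and $c\mapsto\chi(cx)$ is the characteristic function of $F(x)$. Let $\mathcal E$ be the space of arrays with zero row sums.

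*Step 1: Periodicity.* Let $\lambda$ have one entry $2\pi$ in each row and zeros elsewhere. Its rows have the same empirical law, so $F(\lambda)$ is supported on $\{0,2\pi\}$. Apply coherence to the subset posteriors given by the points $(x_{jt},\lambda_{jt})$, $t=1,\ldots,T$. This gives
$$\chi(x+\lambda)=\chi(x)\qquad\text{for all }x.$$
Differences of such arrays $\lambda$ generate the lattice $\Lambda=\mathcal E\cap2\pi\mathbb Z^{K\times T}$, which has full rank in $\mathcal E$. Hence $\chi$ defines a continuous function on the torus $\mathcal E/\Lambda$.

*Step 2: Representation by random weights.* By Kronecker's theorem, some line through the origin has dense image in this torus. The function $\chi$ is positive definite on that line. By continuity it is positive definite on the torus, and therefore on $\mathcal E$.

Bochner's theorem gives a random array $W\in\mathcal E$ with $\chi(x)=E\exp(i\langle W,x\rangle)$ on $\mathcal E$. Thus
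$$F(x)=\mathrm{Law}\,\langle W,x\rangle,\qquad x\in\mathcal E.$$
The function $\chi$ is unchanged by permuting the entries of any one row, so the same is true of the law of $W$.

*Step 3: Identification of the weights.* Let $W_j$ be the $j$th row of $W$, and put $u_t=e_t-T^{-1}(1,\ldots,1)$. Apply $F(P,\ldots,P)=P$ to arrays in $\mathcal E$ with identical rows. By the Cramér–Wold theorem, $\sum_jW_j$ is uniform on $\{u_1,\ldots,u_T\}$. Almost surely, the sum stays in this set after any transposition within any one row.

Fix such an outcome, with sum $u_\tau$. If $W_{js}>W_{jt}$, exchanging these entries changes the sum by $(W_{js}-W_{jt})(e_t-e_s)$. This change must equal $e_{\tau'}-e_\tau$ for some $\tau'$. Hence $s=\tau$ and $W_{js}-W_{jt}=1$.

Since rows sum to zero, each row is therefore either zero or $u_\tau$. The rows add to $u_\tau$, so exactly one of them, say row $J$, is nonzero. By permutation invariance, $\tau$ is uniform given $J$. As $\langle W,x\rangle=x_{J\tau}$ on $\mathcal E$, formula (2) holds for centered empirical laws of $T$ points, with $p_j=\Pr(J=j)$.

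*Step 4: General inputs.* The weight $p_j$ is determined by the output when the $j$th input is nondegenerate and the other inputs are concentrated at zero. An empirical law of $T$ points is also one of $TT'$ points, so the weights do not depend on $T$. Equivariance removes the centering, and continuity extends (2) to all of $\mathcal P_2(\mathbb R)^K$. Since the weights are determined by $F$, symmetry forces $p_j=1/K$. ∎
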